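# An exact semidefinite dual for linear fractional programs with matrix ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximisation of the smallest generalised eigenvalue of two affine symmetric matrix functions, subject to a linear matrix inequality and to positive definiteness of the denominator. Matrices of order one give linear fractional programming. Assuming only that the problem is feasible, we construct a dual which is a single semidefinite program of polynomial size, with coefficients affine in the data. The dual is feasible exactly when the primal supremum is finite, and it then attains that value, even if the primal does not. Weak, direct and converse duality theorems are proved. No constraint qualification or nondegeneracy is needed, and compactness is used only to ensure that a primal optimal solution exists. A companion dual has convex constraints and the same objective function as the primal, and its duality theorems extend those of Seshan.

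**Keywords.** Fractional programming; generalised eigenvalue problem; semidefinite programming; duality.

## 1. Introduction

Seshan [16], extending work of Sharma and Swarup [17], proved weak, direct and converse duality theorems for the maximisation of one ratio of affine functions over a polytope. His dual has linear constraints and the objective function of the primal. For one ratio, a dual which is a convex program also follows from the transformation of Charnes and Cooper [5]; see Schaible [15].

For the minimum of finitely many ratios, duals were given by Crouzeix, Ferland and Schaible [6] and by Jagannathan and Schaible [7]. These duals again involve several ratios and are not convex programs. Laraki and Lasserre [8] treat finitely many rational functions on a compact set by a convergent hierarchy of semidefinite programs.

A much larger class arises when the numerator and denominator are symmetric matrices. The objective is then the minimum of a continuum of ratios with different denominators. This is the generalised eigenvalue problem of Boyd and El Ghaoui [4] and Nesterov and Nemirovskii [10]. It is treated as a quasiconvex problem and solved by special interior point methods, or by bisection over semidefinite programs as in [19]. We know of no exact convex dual of polynomial size for it.

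This paper gives such a dual for every feasible generalised eigenvalue problem. The feasible set may be unbounded or have empty interior, the denominator may become singular on its boundary, and the supremum need not be attained.

We write down two systems in a parameter λ, one to bound the optimal value from above and one to bound it from below. We multiply them together and linearise the products. The main step, Lemma 3, shows that every solution of the linearised system still gives the exact optimal value.

The tools are known. Linearisation of products of constraints goes back to Sherali and Adams [18], the moment matrices are those of Lasserre [9], and Kronecker products of matrix inequalities were used by Anstreicher [1]. The principle that a low degree proof remains valid for such a relaxation is explained by Barak and Steurer [2]. Our second system uses the facial reduction of Borwein and Wolkowicz [3], encoded as in Ramana [13], Ramana, Tunçel and Wolkowicz [14] and Pataki [12]. Ramana's exact dual settles the case of a constant denominator.

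## 2. Dual of a matrix fractional program

Let $\mathbb S^k$ be the space of real symmetric matrices of order $k$, with $\langle X,Y\rangle=\operatorname{tr}XY$. Let $N,D:\mathbb R^n\to\mathbb S^p$ and $G:\mathbb R^n\to\mathbb S^m$ be affine. We write $N(x)=N_0+\sum_{i=1}^n x_iN_i$, and similarly for other affine maps. The primal problem is

$$
\text{(P)}\qquad \text{Maximise } f(x)=\min_{y\ne0}\frac{y^\top N(x)y}{y^\top D(x)y}\quad\text{subject to } G(x)\succeq0,\ D(x)\succ0 .
$$

Thus $f(x)$ is the largest $\lambda$ with $N(x)\succeq\lambda D(x)$. Let $S$ be the feasible set. **Our only standing assumption is that $S$ is nonempty.** Put $\lambda^*=\sup_S f\in(-\infty,+\infty]$.

The problem of [16] has $p=1$ and $G(x)=\operatorname{diag}(b-Ax,x)$. The problem of [6] has $N,D,G$ diagonal.

We first need a description of the affine inequalities valid on $S$. Choose $H_0,\dots,H_\nu\in\mathbb S^h$, with $\nu\ge n$, having the following property.

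**(C)** An affine function $\ell(x)=\ell_0+\sum_{i=1}^n\ell_ix_i$ is nonnegative on $S$ if and only if some $V\succeq0$ satisfies $\langle V,H_i\rangle=\ell_i$ for $0\le i\le n$ and $\langle V,H_i\rangle=0$ for $n<i\le\nu$.

Such matrices can always be written down from the data. Let $F(x)=\operatorname{diag}(G(x),D(x),1)$, of order $q=m+p+1$. Since $S$ is nonempty, its closure is $\{x:F(x)\succeq0\}$. If $F$ is diagonal, or positive definite at some point, we may take $\nu=n$ and $H_i=F_i$, by Farkas' lemma or Lagrange duality.

In general we use Ramana's theorem [13], in the form of [12, Proposition 1 and Corollary 1]. It states that $\ell\ge0$ on the nonempty set $\{x:F(x)\succeq0\}$ if and only if there are matrices $X_k,J_k,K_k$ $(1\le k\le q+1)$ with

$$
X_k\succeq0,\qquad \begin{pmatrix}X_1+\dots+X_{k-1}&J_k\\ J_k^\top&K_k\end{pmatrix}\succeq0,
$$

such that $\langle X_k+J_k+J_k^\top,F(x)\rangle$ is identically $0$ for $k\le q$ and identically $\ell(x)$ for $k=q+1$. Regard the displayed matrices as the diagonal blocks of one matrix $V$. The remaining conditions are linear equations of the kind required in (C). This gives $h=3q(q+1)$ and $\nu=O(q^3+qn)$, with the $H_i$ affine in the data.

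From now on put $N_i=D_i=0$ for $n<i\le\nu$.

*System (I).* The unknowns are $\lambda$ and $U=\operatorname{diag}(Y,V)$, where $Y\in\mathbb S^p$ and $V\in\mathbb S^h$. The conditions are

$$
U\succeq0,\qquad \psi_i(\lambda,U):=\langle Y,N_i-\lambda D_i\rangle+\langle V,H_i\rangle=0\quad(0\le i\le\nu).
$$

*System (II).* Let $r=p+h$. For $\xi\in\mathbb R^{\nu+1}$ put

$$
M(\lambda,\xi)=\sum_{i=0}^\nu\xi_i\operatorname{diag}(N_i-\lambda D_i,\ D_i,\ H_i).
$$

The unknowns are $\lambda$ and a vector $z$. The coordinates of $z$ are a scalar $t$ and, for $1\le k\le r$, the entries of

- a vector $\xi^k\in\mathbb R^{\nu+1}$;
- matrices $A_k,B_k\in\mathbb S^p$ and $C_k\in\mathbb S^h$;
- a square matrix $W_k$ and a symmetric matrix $R_k$, both of order $2p+h$.

With $T_0=0$, write

$$
P_k=\operatorname{diag}(A_k,B_k,C_k),\qquad T_k=\sum_{l\le k}\operatorname{diag}(A_l+B_l,\ A_l+B_l,\ C_l).
$$

Let $\Pi(z)$ be the block diagonal matrix, linear in $z$, with blocks

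$$
t,\qquad \sum_{l=1}^r(A_l+B_l)-tI,\qquad P_k,\qquad Q_k=\begin{pmatrix}T_{k-1}&W_k\\W_k^\top&R_k\end{pmatrix}\qquad(1\le k\le r).
$$

The conditions are

$$
\Pi(z)\succeq0,\qquad \Phi_k(\lambda,z):=M(\lambda,\xi^k)-P_k-W_k-W_k^\top=0\quad(1\le k\le r).
$$

*The dual.* Treat $\lambda$, the coordinates $z_a$ of $z$ and the coordinates $U_b$ of $U$ as indeterminates. The dual variable is a linear functional $L$ on the span of the monomials $\lambda^jz_aU_b$, $0\le j\le4$. In other words, there is one real variable for each monomial. We apply $L$ to vectors and matrices entry by entry. Put

$$
\Lambda=(\lambda^{i+j})_{i,j=0}^2,\qquad g_j(L)=L(\lambda^j\,t\operatorname{tr}Y).
$$

The dual (D) of (P) is

$$
\text{(D)}\qquad\text{Minimise } g_1(L)
$$

subject to

$$L(\Lambda\otimes\Pi(z)\otimes U)\succeq0,\tag{1}$$

$$L(\lambda^j\,\Phi_k(\lambda,z)\otimes U)=0\qquad(0\le j\le3,\ 1\le k\le r),\tag{2}$$

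$$L(\lambda^j\,\psi_i(\lambda,U)\,z)=0\qquad(0\le j\le3,\ 0\le i\le\nu),\tag{3}$$

$$g_0(L)=1.\tag{4}$$

This is a semidefinite program of size polynomial in $m,n,p$. The data occur only in the linear equations (2) and (3), and they occur affinely.

We shall use two elementary facts. First, a vector at which a positive semidefinite quadratic form vanishes lies in its kernel. In particular, $\left(\begin{smallmatrix}X&Y\\Y&Z\end{smallmatrix}\right)\succeq0$ implies that $\ker X$ and $\ker Z$ lie in $\ker Y$. Second, if $Z\succeq0$, $Y$ is symmetric and $\ker Z\subset\ker Y$, then $-cZ\preceq Y\preceq cZ$ for some $c>0$.

**Lemma 1.** *Let $Y\succeq0$, $V\succeq0$, $Z\in\mathbb S^p$ and $\mu\in\mathbb R$ satisfy*

$$
\langle Y,N_i-\mu D_i\rangle+\langle Z,D_i\rangle+\langle V,H_i\rangle=0\qquad(0\le i\le\nu).\tag{5}
$$

*(a) If $Y\ne0$ and $Z\succeq\varepsilon Y$ for a real number $\varepsilon$, then $\lambda^*\le\mu-\varepsilon$.*

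*(b) If $\mu=\lambda^*$, $Z\succeq0$ and $\ker Z\subset\ker Y$, then $Y=Z=0$.*

*Proof.* By (C), $\langle Y,N(x)-\mu D(x)\rangle+\langle Z,D(x)\rangle\le0$ on $S$. Since $N(x)\succeq f(x)D(x)$,

$$
(f(x)-\mu)\langle Y,D(x)\rangle+\langle Z,D(x)\rangle\le0\qquad(x\in S).\tag{6}
$$

In case (a), division by $\langle Y,D(x)\rangle>0$ gives $f(x)\le\mu-\varepsilon$. In case (b), $Z\succeq\varepsilon Y$ for some $\varepsilon>0$, so (a) forces $Y=0$. Then (6) and $D(x)\succ0$ give $Z=0$. ∎

**Lemma 2.** *Let $\lambda^*$ be finite. At $\lambda=\lambda^*$, system (I) has a solution with $\operatorname{tr}Y=1$, and system (II) has a solution with $t=1$.*

*Proof.* The convex set $\{N(x)-\lambda^*D(x):x\in S\}$ contains no positive definite matrix. Separation gives $Y\succeq0$ with $\operatorname{tr}Y=1$ and $\langle Y,N(x)-\lambda^*D(x)\rangle\le0$ on $S$. Property (C) supplies $V$, and (I) is solved.

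We solve (II) step by step. Suppose that the unknowns with indices $l<k$ have been chosen with $P_l\succeq0$, $Q_l\succeq0$ and $\Phi_l=0$. Then

$$\ker T_{k-1}=\mathcal E\oplus\mathcal E\oplus\mathcal F$$

for subspaces $\mathcal E\subset\mathbb R^p$ and $\mathcal F\subset\mathbb R^h$. If $\mathcal E=0$, set the unknowns with index $k$ equal to zero.

Otherwise let $J$ be the orthogonal projector onto $\ker T_{k-1}$. Let $\mathcal X$ be the space of symmetric block diagonal matrices $X$, with blocks of orders $p,p,h$, such that $X=JXJ$. We claim that its subspace

$$\mathcal M=\{JM(\lambda^*,\xi)J:\xi\in\mathbb R^{\nu+1}\}$$

contains a nonzero positive semidefinite matrix.

If it does not, separate $\mathcal M$ strictly from the compact convex set $\{X\in\mathcal X:X\succeq0,\ \operatorname{tr}X=1\}$. This gives $\operatorname{diag}(Y,Z,V)\in\mathcal X$ which is orthogonal to $\mathcal M$ and positive definite on $\ker T_{k-1}$. It is then orthogonal to every $M(\lambda^*,\xi)$, so (5) holds with $\mu=\lambda^*$. Also $\ker Y=\ker Z=\mathcal E^\perp$ and $Y\ne0$. This contradicts Lemma 1(b) and proves the claim.

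Choose $\xi^k$ accordingly, write $M=M(\lambda^*,\xi^k)$, and put

$$
P_k=JMJ,\qquad W_k=\tfrac12(I-J)M(I+J),\qquad R_k=W_k^\top T_{k-1}^{+}W_k,
$$

where $+$ denotes the pseudoinverse. Then $W_k+W_k^\top=M-JMJ$, so $\Phi_k=0$. The range of $W_k$ lies in that of $T_{k-1}$, so $Q_k\succeq0$. Since $P_k\succeq0$ is nonzero and belongs to $\mathcal X$, this step lowers $\dim\mathcal E+\dim\mathcal F$.

After $p+h$ steps we therefore have $\mathcal E=0$, that is, $\sum_l(A_l+B_l)\succ0$. Multiply all the chosen unknowns by a large positive number and take $t=1$. ∎

**Lemma 3.** *If $L$ is feasible for (D), then $\lambda^*$ is finite, $g_1(L)=\lambda^*$ and $g_2(L)=(\lambda^*)^2$.*

*Proof.* Call a linear form $\varphi(z)$ *positive* if it is a sum of forms $\theta^\top\Pi(z)\theta$ with constant vectors $\theta$. Let $\mu$ be real and put $s=\mu-\lambda$. For every positive $\varphi$,

$$
\big(L(s^{i+j}\varphi\,U)\big)_{i,j=0}^2\succeq0.\tag{7}
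$$

To see this, evaluate the quadratic form in (1) at $\sum_i\sigma_i\otimes\theta\otimes y_i$, where $\sigma_i$ is the coefficient vector of $s^i$ and the $y_i$ are arbitrary, and sum over $\theta$.

Also $N_i-\lambda D_i=N_i-\mu D_i+sD_i$. Hence (3) shows that, for $0\le j\le3$, the triple

$$
\hat Y=L(s^j\varphi Y),\qquad \hat Z=L(s^{j+1}\varphi Y),\qquad \hat V=L(s^j\varphi V)\tag{8}
$$

satisfies (5). For $j=0$ and $j=2$ we have $\hat Y\succeq0$ and $\hat V\succeq0$ by (7).

*Step 1: $\lambda^*$ is finite.* Take $\mu=0$, $\varphi=t$ and $j=0$ in (8). Then $\operatorname{tr}\hat Y=1$ by (4), and $\ker\hat Y\subset\ker\hat Z$ by (7). So $\hat Z\succeq-c\hat Y$ for some $c$, and Lemma 1(a) gives $\lambda^*\le c$.

From now on $\mu=\lambda^*$ and $s=\lambda^*-\lambda$. By Lemma 2, fix a numerical solution $(Y^*,V^*)$ of (I) at $\lambda^*$ with $\operatorname{tr}Y^*=1$. Call a positive form $\varphi$ *null* if $L(s^2\varphi Y)=0$. By (7), a sum of positive forms is null if and only if each summand is null.

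We prove by induction on $k$ that the positive forms

$$
a_k=\langle Y^*,A_k\rangle,\qquad b_k=\langle Y^*,B_k\rangle,\qquad c_k=\langle V^*,C_k\rangle
$$

are null. Assume this for all indices below $k$. For $k=1$ nothing is assumed.

*Step 2: the terms containing $W_k$ vanish.* Write

$$
\operatorname{diag}(Y^*,0,V^*)=\sum_{v\in\mathcal V_1}vv^\top,\qquad \operatorname{diag}(0,Y^*,0)=\sum_{v\in\mathcal V_2}vv^\top
$$

with finite families of vectors. The sum of the positive forms $v^\top T_{k-1}v$ over both families is $\sum_{l<k}(2a_l+2b_l+c_l)$, which is null. So each of them is null.

Take one such $v$, any $y\in\mathbb R^p$ and $j\in\{0,1,2\}$, and put $\eta=y^\top Yy$. The block $Q_k$ in (1) gives

$$
\begin{pmatrix}
L(s^2\,v^\top T_{k-1}v\;\eta)&L(s^{j+1}\,v^\top W_kv\;\eta)\\
L(s^{j+1}\,v^\top W_kv\;\eta)&L(s^{2j}\,v^\top R_kv\;\eta)
\end{pmatrix}\succeq0 .
$$

The first diagonal entry is zero, and hence so is the off-diagonal entry. Put $\omega_i=2\sum_{v\in\mathcal V_i}v^\top W_kv$ for $i=1,2$. As $y$ is arbitrary,

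$$
L(s^j\omega_1Y)=L(s^j\omega_2Y)=0\qquad(j=1,2,3).\tag{9}
$$

*Step 3: $a_k,b_k,c_k$ are null.* Let $\Omega=\operatorname{diag}(Y^*,-sY^*,V^*)$. Since $\lambda+s=\lambda^*$, we have the polynomial identity

$$
\langle\Omega,M(\lambda,\xi^k)\rangle=\sum_i\xi^k_i\big(\langle Y^*,N_i-\lambda^*D_i\rangle+\langle V^*,H_i\rangle\big)=0 .
$$

Therefore

$$-\langle\Omega,\Phi_k\rangle=a_k+c_k-sb_k+\omega_1-s\omega_2 .$$

Multiply by $s^jY$, for $j=1,2$, and apply $L$. The left side gives zero by (2), because $s^j\Omega$ has degree at most three in $\lambda$. Using (9) and writing $\alpha=a_k+c_k$, we get

$$
L(s\alpha Y)=L(s^2b_kY),\qquad L(s^2\alpha Y)=L(s^3b_kY).\tag{10}
$$

Now take the triple (8) with $\varphi=b_k$ and $j=2$. By (10), and by (7) for the positive form $\alpha$,

$$
\begin{pmatrix}L(\alpha Y)&\hat Y\\ \hat Y&\hat Z\end{pmatrix}
=\begin{pmatrix}L(\alpha Y)&L(s\alpha Y)\\ L(s\alpha Y)&L(s^2\alpha Y)\end{pmatrix}\succeq0 .
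$$

Thus $\hat Z\succeq0$ and $\ker\hat Z\subset\ker\hat Y$. Lemma 1(b) gives $\hat Y=\hat Z=0$. This says that $b_k$ and $a_k+c_k$ are null, which completes the induction.

*Step 4: conclusion.* We have

$$
t+\Big\langle Y^*,\sum_l(A_l+B_l)-tI\Big\rangle=\sum_l(a_l+b_l).
$$

Both terms on the left are positive forms and the right side is null. Hence $L(s^2tY)=0$, and (7) gives $L(stY)=0$. Taking traces, substituting $\lambda=\lambda^*-s$ and using (4), we obtain $g_1(L)=\lambda^*$ and $g_2(L)=(\lambda^*)^2$. ∎

**Theorem 1 (Weak duality).** *Every $x\in S$ and every $L$ feasible for (D) satisfy $f(x)\le g_1(L)$. In particular, (D) is infeasible when $f$ is unbounded above on $S$.*

*Proof.* By Lemma 3, $f(x)\le\lambda^*=g_1(L)$. ∎

**Theorem 2 (Direct duality).** *If $f$ is bounded above on $S$, then (D) has an optimal solution $\bar L$, and $g_1(\bar L)=\sup_Sf$. In particular, $f(\bar x)=g_1(\bar L)$ whenever $\bar x$ solves (P).*

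*Proof.* Let $U^*$ and $z^*$ be the solutions given by Lemma 2, and let $\bar L$ be evaluation at $(\lambda^*,z^*,U^*)$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so (1) holds. Equations (2)–(4) hold by construction, and $g_1(\bar L)=\lambda^*$. Optimality follows from Theorem 1. ∎

**Theorem 3 (Converse duality).** *If $\bar L$ solves (D), then $\sup_Sf=g_1(\bar L)$. The optimal solutions of (P) are exactly the points $\bar x\in S$ with $N(\bar x)\succeq g_1(\bar L)D(\bar x)$. If $S$ is compact, such a point exists.*

*Proof.* The first assertion is in Lemma 3, and the second follows from the definition of $f$. The third holds because $f$ is continuous on $S$. ∎

**Note 1.** Lemma 3 and its proof hold for any $r\ge1$, since only the part of Lemma 2 concerning (I) is used. So $r$ may be replaced by any number of steps for which (II) is solvable at $\lambda^*$ with $t=1$. If (C) holds with $H_i=F_i$ and (P) has an optimal solution $\bar x$, then $r=1$ suffices: take $\xi^1$ to be a large multiple of $(1,\bar x)$, $P_1=M(\lambda^*,\xi^1)$ and $W_1=R_1=0$.

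**Note 2.** Since $L(stY)=0$, formula (8) shows that $(L(tY),L(tV))$ solves (I) at $\lambda^*$. Thus optimal multipliers are obtained from any feasible $L$ by a linear map.

## 3. Some remarks

**Remark 1.** For $p\ge2$, a dual cannot in general be a linear fractional program whose coefficients are obtained from the data by rational operations. Take $N(x)=\operatorname{diag}(x,2)$, $D(x)=\operatorname{diag}(1,x)$ and $S=[1,2]$. Then $f(x)=\min(x,2/x)$ and $\lambda^*=\sqrt2$. But by the transformation of [5], a finite optimal value of a linear fractional program with rational data is rational.

**Remark 2.** As with the combined primal and dual optimality conditions of linear programming, every feasible solution of (D) is optimal. Moreover, Step 4 shows that (1) never holds strictly. The theorems establish an exact convex formulation of polynomial size. We do not claim that solving it is numerically preferable to the methods of [4, 10].

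**Remark 3.** The theory gives a finite criterion for the optimal value, whether or not it is attained. A real number $\mu$ equals $\lambda^*$ if and only if (I) and (II) are both solvable at $\lambda=\mu$ with $\operatorname{tr}Y=t=1$. Necessity is Lemma 2. For sufficiency, apply Lemma 3 to evaluation at the given solutions.

**Remark 4.** Let $K_1,\dots,K_d$ be real square matrices of the same order, and let $x$ parametrise the symmetric matrices $X$ of trace one. Take

$$
N=\operatorname{diag}\big(-K_j^\top X-XK_j\big)_{j=1}^d,\qquad D=\operatorname{diag}(2X,\dots,2X).
$$

Then $\lambda^*$ is the supremum of the decay rates certified by a common quadratic Lyapunov function. For $d=1$, Lyapunov's theorem shows that $-\lambda^*$ is the largest real part of an eigenvalue of $K_1$. Each of these quantities is therefore given by one semidefinite program of polynomial size with coefficients affine in the $K_j$. Defective matrices are included.

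With blocks $-K_j^\top XK_j$ and $X$ instead, $-\lambda^*$ is the square of the common quadratic bound for the joint spectral radius (see [11]).

## 4. Numerical example

*Primal problem.* Take no constraint $G$, and let

$$
N(x)=\begin{pmatrix}0&-1\\-1&-2x_1\end{pmatrix},\qquad D(x)=\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}.
$$

Up to normalisation, this is the decay rate problem for a nilpotent Jordan block. Here $S=\{x:x_2>x_1^2\}$ and $\det(N-\lambda D)=\lambda^2(x_2-x_1^2)-1$. Hence

$$f(x)=-(x_2-x_1^2)^{-1/2}.$$

The supremum is $0$ and is not attained. In particular, the compactness hypothesis in the last assertion of Theorem 3 cannot simply be omitted.

*Dual problem.* Property (C) holds with $\nu=2$ and $H_i=D_i$. Let $E_{ij}$ be the matrix units of order two. At $\lambda=0$, system (I) is solved by $Y=E_{11}$, $V=0$. System (II), with $r=2$, is solved by $t=1$ and

$$
\xi^1=(0,0,1),\qquad P_1=\operatorname{diag}(0,E_{22},E_{22}),\qquad W_1=R_1=0,
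$$

$$
\xi^2=(1,0,0),\qquad P_2=\operatorname{diag}(0,E_{11},E_{11}),
$$

$$
W_2=\operatorname{diag}(-E_{21},0,0),\qquad R_2=\operatorname{diag}(E_{11},0,0).
$$

Evaluation at this point solves (D), with value $0$.

System (II) cannot be solved here in one step. Indeed, $T_0=0$ forces $W_1=0$. Then $A_1=\sum_i\xi^1_iN_i\succeq0$ forces $\xi^1_0=0$, so $A_1+B_1$ has a zero diagonal entry. Thus admitting primal solutions at infinity would not be enough, and the term $W_2$ is needed.

## 5. A note on a dual with the same objective function

The dual in [16] has the objective function of the primal. This feature can be kept for matrix ratios. Introduce further variables $u,w\in\mathbb R^n$ and $X\in\mathbb S^n$, and consider

$$
\text{(D}'\text{)}\qquad\text{Minimise } f(u)
$$

subject to (1)–(4), $D(u)\succ0$ and

$$
\begin{pmatrix}1&g_1(L)&u^\top\\ g_1(L)&g_2(L)&w^\top\\ u&w&X\end{pmatrix}\succeq0,\qquad N(u)-g_1(L)D_0-\sum_{i=1}^nw_iD_i\succeq0.\tag{11}
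$$

All the constraints are linear equations or linear matrix inequalities in $(L,u,w,X)$.

**Theorem 4.** *A vector $u$ is part of a feasible solution of (D′) if and only if $D(u)\succ0$ and $f(u)\ge\lambda^*$. Consequently:*

*(a) $f(x)\le f(u)$ for every $x\in S$ and every feasible solution of (D′).*

*(b) If $\bar x$ solves (P), then (D′) has an optimal solution with $u=\bar x$.*

*(c) If (D′) is feasible, its minimum is attained and equals $\lambda^*$. If in addition $S$ is compact, (P) attains the same value.*

*(d) When the constraint $G(u)\succeq0$ is added, the feasible vectors $u$ are exactly the optimal solutions of (P).*

*Proof.* Take a feasible solution. By Lemma 3, the quadratic form of the first matrix in (11) vanishes at $(\lambda^*,-1,0)$. This vector therefore lies in its kernel, which gives $w=\lambda^*u$. The second condition in (11) becomes $N(u)\succeq\lambda^*D(u)$, that is, $f(u)\ge\lambda^*$.

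Conversely, let $D(u)\succ0$ and $f(u)\ge\lambda^*$. Then $\lambda^*$ is finite. Take $L$ from Theorem 2, $w=\lambda^*u$ and $X=uu^\top$. These satisfy (11).

Statements (a), (b) and (d) follow at once. For (c), join a feasible $u$ to a point $x\in S$. Along this segment $D\succ0$ and $f$ is continuous, and $f(x)\le\lambda^*\le f(u)$. So $f=\lambda^*$ at some point of the segment, and that point is part of an optimal solution. The last assertion of (c) follows from Theorem 3. ∎

Finally let $p=1$, with the data and hypotheses of [16]. By linear programming duality, Seshan's dual constraints can be met for a given $u\ge0$ exactly when $N(x)D(u)-N(u)D(x)\le0$ on $S$, that is, when $f(u)\ge\lambda^*$. Thus (D′), with $u\ge0$ added, has the same objective and the same feasible vectors $u$ as his dual. His weak, direct and converse duality theorems correspond to the scalar polyhedral case of (a), (b) and (c).
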